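\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,paralist}
\usepackage[margin=1in]{geometry}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathrm P}
\newcommand{\Op}{O_{\mathrm P}}
\newcommand{\op}{o_{\mathrm P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\QML}{{\mathrm{QML}}}
\newcommand{\OLS}{{\mathrm{OLS}}}
\newcommand{\PC}{{\mathrm{PC}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\od}{od}
\DeclareMathOperator{\dg}{dg}

\title{\textsc{\large Quasi Maximum Likelihood and Principal Components\\ in Large Factor Models with Infinite Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

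\begin{document}
\maketitle

\begin{abstract}
We ask whether Gaussian Quasi Maximum Likelihood (QML) estimation of a large factor model still behaves as if the factors were observed when the idiosyncratic components have infinite variance. Consider $n=T^{\beta+o(1)}$ series over $T$ periods, a known number of pervasive factors of size $T^{o(1)}$, and i.i.d.\ symmetric idiosyncratic components with a bounded density and Pareto tails of index $\alpha\in(1,2)$. We settle the question for every $\beta>0$, apart from at most two boundary values. The Principal Component loadings converge to zero. The QML loadings are, up to rotation, asymptotically equivalent to the unfeasible Ordinary Least Squares estimator if $\beta<(\alpha-1)/(2-\alpha)$ or $\beta>(2-\alpha)/\alpha$, hence for all $\beta$ when $\alpha>4/3$. If $\alpha<4/3$ and $\beta$ lies strictly between the two values, every local maximizer of the likelihood is inconsistent. Thus adding series can destroy consistency, and adding still more restores it. The positive results rest on a deterministic bound for the unconstrained global maximizer. When $n$ grows fast enough, the same bound gives equivalence under serial dependence and under cross-sectional dependence within groups of bounded size, with conditions on self-normalized errors in place of moment conditions.
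\end{abstract}

\section{Introduction}

Factor models summarize large macroeconomic and financial panels by a few common variables. For $n$ series observed over $T$ periods, the model is
\begin{equation}\label{eq:model}
x_{it}=\lambda_i'F_t+\xi_{it},\qquad i=1,\ldots,n,\quad t=1,\ldots,T,
\end{equation}
with $r$-dimensional loadings $\lambda_i$, latent factors $F_t$, and idiosyncratic components $\xi_{it}$.

The two standard estimators of the loadings are Principal Components (PC), studied by \citet{Bai03}, and Gaussian Quasi Maximum Likelihood (QML), studied by \citet{BL12,BL16} and \citet{DGR12}. \citet{B23} argues that, with four moments, both are asymptotically equivalent to the Ordinary Least Squares (OLS) regression on the unobserved factors, and reads this as a blessing of dimensionality. Two questions follow. Is there a first-order statistical reason to prefer QML to PC for the loadings on pervasive factors? And is a larger cross-section always a blessing?

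In this paper we answer both questions for idiosyncratic components with infinite variance. Our benchmark has i.i.d.\ symmetric errors with a bounded density and tail index $\alpha\in(1,2)$, factors of size $T^{o(1)}$, and $\log n/\log T\to\beta$. The unfeasible OLS estimator is then consistent at rate $T^{1-1/\alpha}$. The PC loadings converge to zero, whatever $\beta$ (Theorem \ref{th:PC}). The behavior of QML depends on the two exponents
\begin{equation}\label{eq:betas}
\beta_-=\frac{\alpha-1}{2-\alpha},\qquad \beta_+=\frac{2-\alpha}{\alpha},
\end{equation}
which satisfy $\beta_-<\beta_+$ exactly when $\alpha<4/3$. Our main result, Theorem \ref{th:main}, gives the last column of the following table.
\begin{center}
\begin{tabular}{llll}
\hline
Tail index & Cross-section & PC & QML\\
\hline
$4/3<\alpha<2$ & any $\beta>0$ & inconsistent & equivalent to OLS\\
$1<\alpha\le 4/3$ & $0<\beta<\beta_-$ & inconsistent & equivalent to OLS\\
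$1<\alpha<4/3$ & $\beta_-<\beta<\beta_+$ & inconsistent & inconsistent\\
$1<\alpha\le 4/3$ & $\beta>\beta_+$ & inconsistent & equivalent to OLS\\
\hline
\end{tabular}
\end{center}
So the Gaussian likelihood, which uses only sample second moments, survives the absence of population second moments. However, the blessing of dimensionality is not monotone. With $\alpha=1.2$, for instance, QML matches OLS when $n=T^{0.2}$, is inconsistent when $n=T^{0.5}$, and matches OLS again when $n=T^{0.7}$. The failure concerns all local maximizers, so a good starting value does not remove it.

Our second contribution is the tool behind the positive results. Theorem \ref{th:det} is deterministic. It bounds the distance between QML and OLS whenever the correlations among the OLS residuals are small relative to the standardized signal, no series dominates the signal, and no $r+1$ residual series are nearly collinear. It does not confine the estimated variances to a compact set, as \citet{BL12,BL16} do. This matters here, because the estimated variances diverge. From it we also derive equivalence with OLS for serially dependent errors that are cross-sectionally dependent within groups of bounded size, if $n$ grows fast enough (Theorem \ref{th:dep}).

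The literature on heavy-tailed factor models mostly replaces the classical estimators by robust ones. These are based on Kendall's tau \citep{HKYZ22}, quantiles \citep{CDG21}, truncation \citep{BCM24}, or divide-and-conquer \citep{CYC26}. Robust methods can converge faster than OLS, and we make no efficiency claim against them. Our question, like that of \citet{HY03} for GARCH models, is what the Gaussian estimator itself does. We know of no earlier answer for factor models with infinite variance.

The mechanism behind Theorem \ref{th:PC} is known: the largest entries of a heavy-tailed matrix determine its leading eigenvalues \citep{S04,ABP09} and can create spurious factors \citep{HXZZ25}. Sample correlations under infinite variance are studied by \citet{DR86} and, in high dimension and without factors, by \citet{HY22}. \citet{BN06} show that more series can hurt PC when the added series are noisier or cross-correlated. In our window all errors are independent and have the same law.

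Section \ref{sec:ass} states the assumptions. Section \ref{sec:PC} treats PC. Section \ref{sec:QML} defines the QML estimator and gives the deterministic bound. Section \ref{sec:main} contains the main result. Sections \ref{sec:dist} and \ref{sec:fac} deal with limit distributions and with the factors, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Model and Assumptions}\label{sec:ass}

In matrix form \eqref{eq:model} is $X=F\Lambda'+\Xi$, where $X$ and $\Xi$ are $T\times n$. The columns of $X$ and $\Xi$ are $x_i$ and $\zeta_i$. We write $\nm\cdot$ for the Euclidean and spectral norms and $\nm\cdot_F$ for the Frobenius norm. Inequalities between symmetric matrices are in the positive semidefinite order. Limits are taken as $n,T\to\infty$, ``w.h.p.'' means with probability tending to one, and $M\ge1$ is a constant. Let
\[
f=T^{-1/2}F,\qquad e_i=T^{-1/2}\zeta_i,\qquad v_i=\zeta_i/\nm{\zeta_i}.
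\]

\begin{ass}[\textsc{common component}]\label{ass:common}
The number $r$ of factors is fixed and known. The factors and loadings are non-random, with $T^{-1}F'F=I_r$, $\max_i\nm{\lambda_i}\le M$, and $n^{-1}\Lambda'\Lambda\ge M^{-1}I_r$ for all large $n$.
\end{ass}

This is the usual pervasiveness condition. Random factors independent of $\Xi$ are handled by conditioning. The loadings are identified up to an orthogonal matrix, which will appear in our statements.

The unfeasible OLS estimator, its scaled residuals, and their standard deviation are
\[
\lambda_i^{\OLS}=T^{-1}F'x_i=\lambda_i+f'e_i,\qquad z_i=T^{-1/2}(x_i-F\lambda_i^{\OLS})=(I_T-ff')e_i,\qquad \rho_i=\nm{z_i}.
\]
Put $s_i=\lambda_i^{\OLS}/\rho_i$ and $u_i=z_i/\rho_i$. Let $S$ be the $n\times r$ matrix with rows $s_i'$ and $U$ the $T\times n$ matrix with columns $u_i$. Then
\[
R=U'U\qquad\text{and}\qquad E=R-I_n
\]
are the correlation matrix of the OLS residuals and its off-diagonal part.

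Our benchmark model is the following.

\begin{ass}[\textsc{Pareto tails}]\label{ass:pareto}$\,$
\begin{compactenum}[(a)]
\item The $\xi_{it}$ are i.i.d.\ and symmetric, with a bounded density, and $\lim_{x\to\infty}x^\alpha\P(|\xi_{it}|>x)=c_0$ for some $c_0>0$ and $\alpha\in(1,2)$.
\item $\log n/\log T\to\beta\in(0,\infty)$ and $\max_t\nm{F_t}\le T^{o(1)}$.
\end{compactenum}
\end{ass}

Part (a) covers Student and symmetric stable laws. We exclude $\alpha\le1$ because OLS itself is then inconsistent. The bound on the factors in part (b) holds w.h.p.\ for stationary factors with all moments finite.

For dependent errors we use a different assumption.

\begin{ass}[\textsc{self-normalized weak dependence}]\label{ass:dep}
There are an integer $d\ge1$ and a sequence $\omega=\omega_T\ge1$ such that:
\begin{compactenum}[(a)]
\item the series are partitioned into groups of at most $d$, and the errors of different groups are independent;
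\item for all $i$, $\zeta_i\ne0$ almost surely and $\nm{\E[v_iv_i']}\le M/T$;
\item for all $i$, $\E[\min(1,\nm{e_i}^{-2})]\le M\omega^{-2}$, and w.h.p.\ $\sum_i\lambda_i\lambda_i'/\nm{e_i}^2\ge n(M\omega^2)^{-1}I_r$;
\item w.h.p.\ $\min_i\nm{e_i}\ge1/M$, $\max_i\nm{f'v_i}\le1/2$, and all $(r+1)\times(r+1)$ principal submatrices of $R$ have eigenvalues at least $(nT)^{-M}$.
\end{compactenum}
\end{ass}

The groups in part (a) need not be known, and $d=1$ gives an exact factor model. Part (b) replaces summable autocovariances: it bounds the second moment of the self-normalized sum $\sqrt T a'\zeta_i/\nm{\zeta_i}$ for every unit vector $a$. Part (c) defines $\omega^2$ as the order of the harmonic mean of the sample idiosyncratic variances. Part (d) excludes degenerate series and near duplicates. No part requires a moment of $\xi_{it}$. The next result gives primitive conditions.

\begin{prop}\label{prop:ex}
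Let Assumption \ref{ass:common} hold, with $\max_t\nm{F_t}^2\log n=o(T)$. Let $\zeta_i=B_i\eta_i$, where the non-random $T\times T$ matrices $B_i$ have uniformly bounded absolute row sums, absolute column sums, and $\nm{B_i^{-1}}$. Suppose that the vectors $(\eta_{1t},\ldots,\eta_{nt})$ are i.i.d.\ over $t$ and independent across groups of at most $d$ series. Suppose also that each $\eta_{it}$ is symmetric and has a uniformly bounded conditional density given the other coordinates. Then Assumption \ref{ass:dep} holds
\begin{compactenum}[(a)]
\item with $\omega=1$, if $\sup_i\E[\eta_{it}^2]<\infty$;
\item with $\omega=T^{1/\alpha-1/2}$, if $\alpha\in(1,2)$ and $x^\alpha\P(|\eta_{it}|>x)$ is bounded away from zero and infinity, uniformly in $i$ and $x\ge1$.
\end{compactenum}
\end{prop}

This includes causal and invertible ARMA errors with zero initial conditions. It also includes Assumption \ref{ass:pareto}, under which we always set $\omega=T^{1/\alpha-1/2}$.

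\section{Principal Component Analysis}\label{sec:PC}

Let the columns of $T^{-1/2}\wh F^{\PC}$ be the $r$ leading orthonormal eigenvectors of $XX'$, and let $\wh\lambda_i^{\PC}=T^{-1}(\wh F^{\PC})'x_i$. This is the PC estimator in \citet{Bai03} and \citet{B23}.

\begin{theorem}\label{th:PC}
Under Assumptions \ref{ass:common} and \ref{ass:pareto}, $\nm{T^{-1}F'\wh F^{\PC}}=\op(1)$ and, for any given $i$, $\nm{\wh\lambda_i^{\PC}}=\op(1)$.
\end{theorem}

The reason is that the largest squared error is of order $(nT)^{2/\alpha}$. This exceeds the sum of squares of the whole common component, which is of order $nT$. We return to PC on standardized data in Remark \ref{rem:std}.

\section{Quasi Maximum Likelihood}\label{sec:QML}

Let $\wh\Gamma^x=T^{-1}X'X$. For generic loadings $\underline\Lambda$ and a diagonal matrix $\underline\Sigma^\xi$ with entries $\underline\sigma_i^2$, the Gaussian log-likelihood of an exact factor model is
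\begin{equation}\label{eq:lik}
\ell(\underline\Lambda,\underline\Sigma^\xi)=-\frac T2\log\det(\underline\Lambda\,\underline\Lambda'+\underline\Sigma^\xi)-\frac T2\tr\{\wh\Gamma^x(\underline\Lambda\,\underline\Lambda'+\underline\Sigma^\xi)^{-1}\}.
\end{equation}
We maximize it over all $\underline\Lambda\in\mathbb R^{n\times r}$ and all $\underline\sigma_i^2\ge0$ for which $\underline\Lambda\,\underline\Lambda'+\underline\Sigma^\xi$ is nonsingular. A global maximizer has rows $\wh\lambda_i^{\QML}$ and variances $\wh\sigma_i^2$. We call the QML estimator \emph{proper} if a global maximizer exists, is unique up to an orthogonal transformation of the loadings, and has $\wh\sigma_i^2>0$ for all $i$.

Suppose that $E=0$. Then $\wh\Gamma^x$ has an exact factor structure, and \eqref{eq:lik} is maximized by the OLS loadings together with the variances $\rho_i^2$, however large these are. The next theorem shows that this solution is globally stable.

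\begin{theorem}\label{th:det}
For every $r\ge1$ and $A\ge1$ there are $c,C>0$, depending only on $r$ and $A$, with the following property. Let $X$ be any $T\times n$ matrix and $F$ any $T\times r$ matrix with $T^{-1}F'F=I_r$ and all $\rho_i>0$. Suppose that, for some $\kappa>0$ and $L\ge1$,
\begin{compactenum}[(i)]
\item $\kappa I_r\le S'S\le A\kappa I_r$ and $\max_i\nm{s_i}^2\le\min(A^2,c\kappa)$;
\item all $(r+1)\times(r+1)$ principal submatrices of $R$ have eigenvalues at least $e^{-L}$;
\item $L^2\nm E\le c\kappa$.
\end{compactenum}
Then the QML estimator is proper, $1/4\le\wh\sigma_i^2/\rho_i^2\le1+A^2$ for all $i$, and
\begin{equation}\label{eq:det}
\min_{H'H=I_r}\Big\{\sum_{i=1}^n\rho_i^{-2}\nm{H'\wh\lambda_i^{\QML}-\lambda_i^{\OLS}}^2\Big\}^{1/2}\le \frac{C\nm{ES}_F}{\kappa}.
\end{equation}
\end{theorem}

From now on $H$ is the orthogonal matrix attaining the minimum in \eqref{eq:det}. The standardized signal $\kappa$ may be large or small. It is compared with $\nm E$ rather than with $\nm R\ge1$, because the free variances absorb the diagonal of $R$.

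\begin{rem}
The argument of \citet{B23} starts from an unrestricted idiosyncratic covariance matrix, for which the fitted covariance equals $\wh\Gamma^x$. With a diagonal matrix no exact fit is available in general, and we do not use that argument.
\end{rem}

\section{The QML and OLS estimators are asymptotically equivalent outside a window}\label{sec:main}

We can now state the main result. Recall $\beta_-$ and $\beta_+$ from \eqref{eq:betas}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:common} and \ref{ass:pareto} hold.
\begin{compactenum}[(a)]
\item If $\beta<\beta_-$ or $\beta>\beta_+$, then the QML estimator is proper w.h.p.\ and, for any given $i$,
\[
T^{1-1/\alpha}\,\nm{H'\wh\lambda_i^{\QML}-\lambda_i^{\OLS}}=\op(1).
\]
If $\alpha>4/3$, this holds for every $\beta>0$.
\item If $\beta_-<\beta<\beta_+$, there is $\delta>0$ such that w.h.p.\ the following holds. For every local maximizer of \eqref{eq:lik}, with loadings $\wh\lambda_i$, there is a unit vector $h\in\mathbb R^r$ such that
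\[
|h'\wh\lambda_i|\le T^{-\delta}\quad\text{for all but at most $nT^{-\delta}$ series.}
\]
\end{compactenum}
\end{theorem}

Part (b) says that at least one factor is lost. By Assumption \ref{ass:common}, there is $c>0$ such that, for every unit vector $h$, at least $cn$ series have $|h'\lambda_i|\ge c$. Hence, under any rotation, the estimation error stays bounded away from zero for a positive fraction of the series. In this region $n<T$, so $\wh\Gamma^x$ is nonsingular and a global maximizer exists almost surely.

The two exponents have a simple origin. Sample variances are of order $\omega^2=T^{2/\alpha-1}$, so the standardized signal is of order $\kappa=n/\omega^2$. Two independent series are strongly correlated in the sample when both have a large error at the same date. Among $n$ series, the largest such correlation is roughly
\begin{equation}\label{eq:mstar}
m_*=\min\{1,(n^2/T)^{1/\alpha}\}.
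\end{equation}
For $n<\sqrt T$ it grows like $n^{2/\alpha}$, faster than the signal. At $n=\sqrt T$, as in the birthday problem, two series have their largest error at the same date, and the correlation can grow no further. The likelihood prefers a coincidence of outliers to a true factor when $m_*$ exceeds $\kappa$, and this gives the window $(\beta_-,\beta_+)$. The window is empty if the signal has already reached order one at $n=\sqrt T$, that is, if $\alpha\ge4/3$.

\begin{rem}\label{rem:std}
Part (a) is not only an effect of standardizing the data. Let $\beta<\min(\beta_-,\beta_+)$, so that $\kappa\to0$. The proof shows that $\nm E+\max_i\nm{s_i}^2=\op(\kappa)$. The sample correlation matrix is therefore $I_n+SS'+\op(\kappa)$ in spectral norm, and all its eigenvalues tend to one. By the Davis--Kahan theorem, its $r$ leading eigenvectors equal $S(S'S)^{-1/2}+\op(1)$ in Frobenius norm, up to rotation. A positive fraction of their rows thus have norm of order at least $n^{-1/2}$. In the original units, the corresponding PC loadings of the standardized data are of order at least $\omega/\sqrt n\to\infty$. In this region there is no diverging eigenvalue in the correlation matrix, and yet QML matches OLS.
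\end{rem}

When the standardized signal diverges, equivalence extends to dependent errors.

\begin{theorem}\label{th:dep}
Let Assumptions \ref{ass:common} and \ref{ass:dep} hold, with $\omega^2\log^3(nT)=o(\min(n,T))$. Then the QML estimator is proper w.h.p.\ and, for any given $i$,
\[
\frac{\sqrt T}{\rho_i}\nm{H'\wh\lambda_i^{\QML}-\lambda_i^{\OLS}}=\Op(\varepsilon_{nT}),\qquad
\varepsilon_{nT}=\frac{\omega}{\sqrt n}+\frac{\omega}{\sqrt T}+(d-1)\frac{\omega\sqrt T}{n}.
\]
\end{theorem}

Since $\rho_i/\sqrt T$ is the conventional OLS standard error, $\varepsilon_{nT}\to0$ gives equivalence. For $d=1$ this is automatic. For $d>1$ it is enough that $\omega\sqrt T/n\to0$. With finite variances this is the familiar condition $\sqrt T/n\to0$, and with tail index $\alpha\in(1,2)$ it becomes $T^{1/\alpha}/n\to0$.

\section{Asymptotic distribution of the QML estimator}\label{sec:dist}

The limit theory of OLS now carries over to QML.

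\begin{cor}\label{cor:dist}
Fix $i$.
\begin{compactenum}[(a)]
\item Under the conditions of Theorem \ref{th:main}(a), or those of Theorem \ref{th:dep} with $\varepsilon_{nT}\to0$,
\[
\frac{\sqrt T(H'\wh\lambda_i^{\QML}-\lambda_i)}{\wh\sigma_i}=\frac{\sqrt T(\lambda_i^{\OLS}-\lambda_i)}{\rho_i}+\op(1).
\]
\item Under the conditions of Theorem \ref{th:main}(a), suppose that $T^{-1}\sum_t|\theta'F_t|^\alpha\to\gamma(\theta)$ for all $\theta\in\mathbb R^r$. Then $T^{1-1/\alpha}(H'\wh\lambda_i^{\QML}-\lambda_i)$ converges in distribution to the symmetric stable law with characteristic function $\exp\{-c_0\Gamma(1-\alpha)\cos(\pi\alpha/2)\gamma(\theta)\}$.
\item Under the conditions of Theorem \ref{th:main}(a), let $f$ instead be independent of $\Xi$ and uniformly distributed over the $T\times r$ matrices with orthonormal columns. Then the statistic in part (a) converges in distribution to $\mathcal N(0,I_r)$.
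\end{compactenum}
\end{cor}

Part (c) covers Gaussian white noise factors after normalization. In that case the usual critical values are valid without knowledge of $\alpha$, although the rate of convergence depends on $\alpha$.

\section{Estimation of the factors}\label{sec:fac}

Let $\wh\Lambda$ and $\wh\Sigma^\xi$ be the QML estimates. The Generalized Least Squares estimator of the factors is
$\wh F=X(\wh\Sigma^\xi)^{-1}\wh\Lambda\{\wh\Lambda'(\wh\Sigma^\xi)^{-1}\wh\Lambda\}^{-1}$.

\begin{cor}\label{cor:fac}
Under the conditions of Theorem \ref{th:dep}, $T^{-1/2}\nm{\wh FH-F}_F=\Op(\omega/\sqrt n+\omega/\sqrt T)$.
\end{cor}

In the benchmark model with $\beta>\beta_+$, the QML factors are therefore consistent in time-averaged squared error. The PC factors are asymptotically orthogonal to the true ones.

\section{Concluding remarks}\label{sec:conc}

The equivalence of PC and QML is a light-tail phenomenon. In the benchmark model QML remains equivalent to OLS after PC has failed, at every polynomial growth rate of $n$ if $\alpha>4/3$, and outside the interval $[\beta_-,\beta_+]$ otherwise.

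Some limits should be kept in mind. We do not treat the endpoints of the window. The sharp thresholds are proved for i.i.d.\ symmetric errors, while for dependent errors we give only sufficient conditions. Finally, the positive results concern the global maximizer, and we make no claim about algorithms for finding it.

\appendix
\numberwithin{equation}{section}
\numberwithin{prop}{section}

\section{Proof of main results}

For a square matrix $B$, $\dg(B)$ is its diagonal part, $\od(B)=B-\dg(B)$, and $\nm B_*$ is the nuclear norm. Subscripts select rows or submatrices. The constants $C$ and $c'$ are positive and may change from line to line. Under Assumption \ref{ass:pareto} we write $Y\prec Z$ if, for every $\epsilon>0$, $Y\le T^\epsilon Z$ w.h.p.

We rescale the parameters as $g_i=\underline\lambda_i/\rho_i$ and $\psi_i=\underline\sigma_i^2/\rho_i^2$. Let $G$ have rows $g_i'$ and let $\Psi$ be diagonal with entries $\psi_i$. The rescaled series are $y_i=x_i/(\sqrt T\rho_i)=fs_i+u_i$. Since $f'U=0$, their Gram matrix is
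\[
\Gamma=SS'+I_n+E.
\]
Maximizing \eqref{eq:lik} is the same as minimizing
\[
Q(G,\Psi)=\log\det\Sigma+\tr(\Gamma\Sigma^{-1}),\qquad \Sigma=GG'+\Psi,
\]
over $\Theta=\{(G,\Psi):\Psi\ge0,\ \Sigma>0\}$. We put $K=S'S$, $\bar s=\max_i\nm{s_i}$, $\nu=\nm R$, and $D=\nm{ES}_F/\kappa$. Note that $\nu\ge\max(1,\nm E)$.

\subsection{Proof of Theorem \ref{th:PC}}

Let $a_j=f\lambda_j+e_j$, $B=\sum_ja_ja_j'=XX'/T$, and $\mu=(nT)^{2/\alpha}/T$. The ratios $n/\mu$, $\omega^2/\mu$, and $\omega^2/T$ are bounded by negative powers of $T$.

Split the dates and the series into $r$ blocks each, of nearly equal sizes. In each of the $r$ diagonal blocks of $\Xi$ select the entry of largest modulus. For any $\epsilon>0$, these entries exceed $T^{-\epsilon}(nT)^{1/\alpha}$ in modulus w.h.p. The other entries in the same rows and columns lie in off-diagonal blocks, which are independent of the selection, so they are $\Op(1)$. The common component is at most $T^{o(1)}$. The resulting $r\times r$ submatrix of $X$ shows that the $r$th eigenvalue of $B$ satisfies $\mu\prec\mu_r(B)$.

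Next, $\sum_{j,t}\xi_{jt}^2\le(\sum_{j,t}|\xi_{jt}|^p)^{2/p}$ for all $p<\alpha$, so $\sum_j\nm{e_j}^2\prec\mu$ and $\tr B\prec\mu$. By symmetry and exchangeability, $\E[v_jv_j'\mid\nm{e_j}]=I_T/T$. Hence $\tr(f'Bf)\prec n+\mu/T$. The first claim follows from $\nm{T^{-1}F'\wh F^{\PC}}_F^2\le\tr(f'Bf)/\mu_r(B)$.

For the second claim fix a small $\epsilon>0$. Let $\Pi$ be the projection on the eigenvectors of $B-a_ia_i'$ with eigenvalues at least $T^{-\epsilon}\mu/2$. It is independent of $e_i$, its rank is $\prec T^\epsilon$, and $\nm{\Pi f}^2\le2T^\epsilon\tr(f'Bf)/\mu=\op(1)$. Moreover, $\nm{\Pi e_i}^2\prec\omega^2T^{\epsilon-1}$ by Lemma \ref{lem:pareto}(i). Thus $\nm{\Pi a_i}=\op(1)$.

Let $q$ be one of the $r$ leading unit eigenvectors of $B$. W.h.p.\ its eigenvalue $\mu_q$ is at least $T^{-\epsilon}\mu$. From $\{\mu_qI_T-(B-a_ia_i')\}q=a_i(a_i'q)$ we get $\nm{(I_T-\Pi)q}\le2T^\epsilon\nm{a_i}|a_i'q|/\mu$. Therefore
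\[
|a_i'q|\le\nm{\Pi a_i}+2T^\epsilon\mu^{-1}\nm{a_i}^2|a_i'q|.
\]
Since $\nm{a_i}=\Op(\omega)$, we obtain $a_i'q=\op(1)$. These numbers are the entries of $\wh\lambda_i^{\PC}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:det}}

Let $c_1$ and $\mathcal G$ be as in Proposition \ref{prop:local}. We choose a large $C_1\ge1$ and then a small $c\le c_1$, both depending only on $r$ and $A$. The constants $C$ below do not depend on $C_1$ or $c$. Steps 1 and 2 show that $Q$ has a minimizer and that every minimizer satisfies
\begin{equation}\label{eq:target}
\min_i\psi_i\ge1/4,\qquad\nm{GG'-SS'}_F\le c_1\kappa.
\end{equation}
Write $\Sigma_0=SS'+I_n$.

\smallskip\noindent\emph{Step 1: the case $\kappa\le C_1L$.} By (iii), $\eta=(1+\kappa)\nm E$ satisfies $\eta\le2cC_1^2\min(1,\kappa)$. Take any point of $\Theta$ with $Q(G,\Psi)\le Q(S,I_n)$. Let $b_j$ be the eigenvalues of $\Sigma_0^{1/2}\Sigma^{-1}\Sigma_0^{1/2}$ and $x^2=\sum_j(b_j-1)^2$. Since $\Gamma=\Sigma_0+E$,
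\begin{equation}\label{eq:KL}
\sum_j(b_j-1-\log b_j)\le\tr\{E(\Sigma_0^{-1}-\Sigma^{-1})\}.
\end{equation}
The left side is at least $\min(x,x^2)/4$, because $b-1-\log b\ge\min\{|b-1|,(b-1)^2\}/4$.

If $\Psi>0$, then $\Sigma_0^{-1}-\Sigma^{-1}$ is a diagonal matrix plus a symmetric matrix of rank at most $2r$. Lemma \ref{lem:rank} and $\Sigma_0\ge I_n$ give
\[
\nm{\od(\Sigma_0^{-1}-\Sigma^{-1})}_*\le C\nm{\Sigma_0^{-1}-\Sigma^{-1}}_F\le Cx.
\]
By continuity this holds on all of $\Theta$. As $E$ has zero diagonal, the right side of \eqref{eq:KL} is at most $C\nm Ex$. For small $c$ it follows that $x\le C\nm E\le1/2$. Hence $\nm{\Sigma-\Sigma_0}_F\le2\nm{\Sigma_0}x\le C\eta$, and in particular $\nm{\od(GG'-SS')}_F\le C\eta$.

By Lemma \ref{lem:rank} there is a set $J$, omitting at most $4r$ indices, with $\nm{G_JG_J'-S_JS_J'}_F\le C\eta$. By (i), $S_J'S_J\ge\kappa I_r/2$. After rotating $G$, Lemma \ref{lem:known}(i) gives $\nm{G_J-S_J}_F\le C\eta/\sqrt\kappa$, and so $G_J'G_J\ge\kappa I_r/4$. For $i\notin J$,
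\[
\nm{G_J(g_i-s_i)}\le\nm{G_Jg_i-S_Js_i}+\nm{G_J-S_J}\,\nm{s_i}\le C\eta.
\]
Thus $\nm{G-S}_F\le C\eta/\sqrt\kappa$. This gives $\nm{GG'-SS'}_F\le C\eta$ and then $\nm{\Psi-I_n}_F\le C\eta$. So the sublevel set of $Q$ is compact and satisfies \eqref{eq:target}.

\smallskip\noindent\emph{Step 2: the case $\kappa>C_1L$.} Now $\nu L\le(1+\nm E)L\le(C_1^{-1}+c)\kappa$. Since $\Sigma_0^{-1}=I_n-S(I_r+K)^{-1}S'$ and $\tr E=0$,
\begin{equation}\label{eq:upper}
Q(S,I_n)\le n+r\log(1+A\kappa)+r\nu.
\end{equation}
Take $(G,\Psi)$ with $\Psi>0$ and $Q(G,\Psi)\le Q(S,I_n)+1$. The Woodbury and determinant identities give
\begin{equation}\label{eq:var}
Q(G,\Psi)=\min_{\Phi\in\mathbb R^{T\times r}}\Big\{\sum_i\Big(\log\psi_i+\frac{\nm{y_i-\Phi g_i}^2}{\psi_i}\Big)+\nm\Phi_F^2+\log\det(I_r+G'\Psi^{-1}G)\Big\}.
\end{equation}
Let $\Pi$ be an orthogonal projection of rank $r$ whose range contains the columns of the minimizing $\Phi$. Put $a_i=\nm{(I_T-\Pi)y_i}^2$, so that $a_i\le\nm{y_i-\Phi g_i}^2$.

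The set $\mathcal I=\{i:a_i<e^{-L}/(r+1)\}$ has at most $r$ elements. Otherwise some combination of $r+1$ of these $y_i$, with coefficients of unit norm, is annihilated by $\Pi$. Its squared norm is then less than $e^{-L}$, contrary to (ii) and $\Gamma\ge R$.

In \eqref{eq:var}, consider the terms with $i\in\mathcal I$ together with the last two terms. By \eqref{eq:var} for the series in $\mathcal I$ alone, their sum is at least
\[
\log\det\Sigma_{\mathcal{II}}+\tr(\Gamma_{\mathcal{II}}\Sigma_{\mathcal{II}}^{-1})\ge|\mathcal I|+\log\det\Gamma_{\mathcal{II}}\ge|\mathcal I|-rL.
\]
Every other term is at least $1+\log a_i$. Therefore
\begin{equation}\label{eq:lower}
Q(G,\Psi)\ge n-rL+\sum_{i\notin\mathcal I}\log a_i.
\end{equation}

Let $q_i=\nm{\Pi u_i}$, $m_i=\nm{(I_T-\Pi)fs_i}\le A$, and $\theta=\nm{(I_T-\Pi)f}=\nm{\Pi-ff'}$. Then $\sum_iq_i^2\le r\nu$ and $\sum_im_i^2\ge\kappa\theta^2$. Since $f'u_i=0$,
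\[
a_i\ge1+m_i^2-t_i\ge(1+m_i^2)(1-t_i),\qquad t_i=q_i^2+2\nm{s_i}q_i,
\]
and $\sum_it_i\le C(\nu+\sqrt{\kappa\nu})$. The set $\mathcal B=\{i:q_i>1/(8A)\}$ has at most $C\nu$ elements. For $i\notin\mathcal B$ we have $t_i<1/2$, so $i\notin\mathcal I$ and $\log a_i\ge m_i^2/(1+A^2)-2t_i$. For $i\in\mathcal B\setminus\mathcal I$ we have $\log a_i\ge-CL$. Comparing \eqref{eq:lower} with \eqref{eq:upper} yields
\[
\kappa\theta^2\le C\{\nu L+\sqrt{\kappa\nu}+\log(1+A\kappa)\}.
\]
For $C_1$ large and $c$ small this forces $\theta\sqrt{1+A^2}\le1/2$. Hence $\sqrt{a_i}\ge1-\theta\nm{y_i}\ge1/2$ for every $i$, and
\[
Q(G,\Psi)\ge\sum_i\Big(\log\psi_i+\frac1{4\psi_i}\Big)+\log\det(I_r+G'\Psi^{-1}G).
\]
The points under consideration thus lie in a compact subset of $\{\Psi>0\}$. Since $\{\Psi>0\}$ is dense in $\Theta$ and $Q$ is continuous, a minimizer exists and all minimizers lie in that subset.

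At a minimizer, differentiate the braces in \eqref{eq:var} with respect to $\psi_i$. The last term is nonincreasing in $\psi_i$, so $\psi_i\ge a_i\ge1/4$. By Lemma \ref{lem:foc}(i), $\psi_i\le1+A^2$. Now use the notation of Lemma \ref{lem:foc}(ii) and put $\wt S=\Psi^{-1/2}S$. We have $0\le\wt\Gamma-\wt S\wt S'\le4\nu I_n$, so the $(r+1)$th eigenvalue of $\wt\Gamma$ is at most $4\nu$. By that lemma $\nm{\wt\Gamma-I_n-\wt G\wt G'}\le4\nu$. Thus $\nm{\wt G\wt G'-\wt S\wt S'}\le8\nu$ and $\nm{GG'-SS'}_F\le C\nu$, which proves \eqref{eq:target}.

\smallskip\noindent\emph{Step 3: the bound and uniqueness.} By \eqref{eq:target} and Lemma \ref{lem:foc}, every minimizer has $G\in\mathcal G$ and $\psi_i=\psi_i(G)\le1+A^2$. With $W=W(G)$ it satisfies
\begin{equation}\label{eq:eq}
\od(GG'-SS')W=EW.
\end{equation}
Rotate $G$ to be closest to $S$ and put $\Delta=G-S$. Note that $S\in\mathcal G$ and $W(S)=S$. Proposition \ref{prop:local} gives
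\[
\kappa\nm\Delta_F\le C\nm{EW}_F\le C\nm{ES}_F+C\nm E\,\nm\Delta_F.
\]
By (iii), $\nm\Delta_F\le CD$, which is \eqref{eq:det}.

Let $G^\circ$ be another minimizer, rotated to be closest to $G$. Subtracting the two likelihood equations gives
\[
\od(GG'-G^\circ G^{\circ\prime})W=-\od(G^\circ G^{\circ\prime}-\Gamma)\{W-W(G^\circ)\}.
\]
Since $D\le C\nm E/\sqrt\kappa$, the bound just proved gives $\nm{\od(G^\circ G^{\circ\prime}-\Gamma)}\le C\nm E\le Cc\kappa$. Proposition \ref{prop:local} now yields $\nm{G-G^\circ}_F\le Cc\nm{G-G^\circ}_F$, so $G=G^\circ$. \hfill$\Box$

\medskip
In what follows $G$, $W$, and $\Delta$ are those of Step 3. Thus $\Delta_i=(H'\wh\lambda_i^{\QML}-\lambda_i^{\OLS})/\rho_i$.

\subsection{Proof of Theorem \ref{th:main}}

Let $\kappa=n/(2M\omega^2)$, as in Lemma \ref{lem:signal}. We repeatedly bound $p$th moments for $p\in(1,\alpha)$ and apply Markov's inequality. All bounds are powers of $n$ and $T$ with exponents continuous in $p$, so we may set $p=\alpha$ in statements involving $\prec$.

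\smallskip\noindent\emph{Part (a).} Since $\rho_i=\Op(\omega)$, it is enough to show that the estimator is proper w.h.p.\ and that $\sqrt T\nm{\Delta_i}=\op(1)$. If $\beta>\beta_+$, this follows from Theorem \ref{th:dep} with $d=1$, proved below. So assume $\beta<\beta_-$ and $\beta\le\beta_+$. In particular $n\le T$ eventually.

We have $E_{jk}=z_j'z_k/(\rho_j\rho_k)$. Lemma \ref{lem:pareto} and the bound of the $\ell_2$ norm by the $\ell_p$ norm give
\[
\nm E_F\prec(n^2/T)^{1/\alpha},\qquad\nm{E_i}\prec(n/T)^{1/\alpha}.
\]
Hence $\nm E/\kappa\prec\vartheta$, where $\vartheta=n^{2/\alpha-1}T^{1/\alpha-1}$. As $\beta<\beta_-$, $\vartheta$ is bounded by a negative power of $T$. Also $\bar s^2\prec\kappa/n$. By Lemma \ref{lem:signal} and Assumption \ref{ass:dep}(d), Theorem \ref{th:det} applies with $L=M\log(nT)$. The limiting probability that it applies is arbitrarily close to one if $A$ is large.

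Let $\tau=T^{-1/2}n^{1/\alpha-1}$. We claim that
\begin{equation}\label{eq:ES}
\nm{(ES)_i}\prec\kappa\tau,\qquad\sum_j\nm{(ES)_j}\prec n\kappa\tau,\qquad D\prec n^{1/\alpha}\tau.
\end{equation}
Fix $\epsilon>0$. We have $(ES)_j=\rho_j^{-1}\sum_{k\ne j}z_j'z_k(\lambda_k+f'e_k)/\rho_k^2$. By Lemma \ref{lem:pareto}(ii), w.h.p.\ and for all $j$,
\[
\nm{(ES)_j}\le V_j=\frac{T^\epsilon}{\omega}\Big\{\Big\Vert\sum_{k\ne j}\frac{z_j'z_k\lambda_k}{\rho_k^2}\mathbb I(\rho_k\ge\omega T^{-\epsilon})\Big\Vert+\frac{T^{2\epsilon}}{\omega\sqrt T}\sum_{k\ne j}|z_j'z_k|\Big\}.
\]
Given $\zeta_j$, the terms of the first sum are independent. They are also symmetric, because $\zeta_k\mapsto-\zeta_k$ changes the sign of $z_k$ and preserves $\rho_k$. Apply Lemma \ref{lem:known}(ii) to the first sum and Minkowski's inequality to the second. With Lemma \ref{lem:pareto}(iii),
\[
(\E V_j^p)^{1/p}\le CT^{3\epsilon}\omega^{-1}T^{1/p-1}\{n^{1/p}\omega^{-2}+n\omega^{-1}T^{-1/2}\}.
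\]
At $p=\alpha$ and $\epsilon=0$ the right side is $C\kappa T^{-1/2}(n^{1/\alpha-1}+T^{1/\alpha-1})\le C\kappa\tau$. This proves \eqref{eq:ES}; for the last bound use $\nm{ES}_F\le(\sum_jV_j^p)^{1/p}$.

Now insert these bounds in Proposition \ref{prop:row}(a), using $\bar s\prec1/\omega$ and $\nm{S'ES}\le\bar s\sum_j\nm{(ES)_j}$. In the sense of $\prec$, its five terms are bounded respectively by
\[
\tau,\qquad\vartheta\tau,\qquad\tau,\qquad\vartheta n^{1/\alpha-1}\tau,\qquad n^{1/\alpha-3/2}\tau.
\]
Therefore $\sqrt T\nm{\Delta_i}\prec n^{1/\alpha-1}$, a negative power of $T$. Finally, if $\alpha>4/3$ then $\beta_+<\beta_-$, so every $\beta$ is covered.

\smallskip\noindent\emph{Part (b).} Recall $m_*$ from \eqref{eq:mstar}. The condition $\beta_-<\beta<\beta_+$ says that $\kappa/m_*$ is bounded by a negative power of $T$. We apply Proposition \ref{prop:fail}, and so must bound $m$ from below and $\nm b$ from above. Write $a=T^{1/\alpha}$.

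We first show that $m_*\prec m$. Fix a small $\epsilon>0$ and form $\lfloor T^\epsilon\rfloor$ disjoint sets of $n_0=\lfloor T^{-\epsilon}\min(n,\sqrt T)\rfloor$ series. Let $x=(n_0\sqrt T)^{1/\alpha}\le a$. Then $\pi=\P(x<|\xi_{it}|\le2x)$ is of exact order $1/(n_0\sqrt T)$. Choose $C_2$ such that $\P(\nm{\zeta_j}\le C_2a)\ge1/2$.

Within one set, let $Z$ count the triples $(j,k,t)$, $j<k$, such that $|\xi_{jt}|,|\xi_{kt}|\in(x,2x]$ and both error series, with date $t$ removed, have norm at most $C_2a$. Then $\E Z\ge\binom{n_0}2T\pi^2/4\ge c'$. Moreover $Z\le\sum_t\binom{Z_t}2$ for independent binomial variables $Z_t$ with parameters $n_0$ and $\pi$. Since $\E[\binom{Z_t}2^2]\le C(n_0\pi)^2\le C/T$, we have $\E Z^2\le C$. Hence $\P(Z>0)\ge(\E Z)^2/\E Z^2\ge c'$.

Condition on the moduli of the errors and, if $Z>0$, select one triple. Flipping the sign of $\xi_{jt}$ changes $x_j'x_k$ by $2|\xi_{jt}||x_{kt}|\ge x^2$. So $|x_j'x_k|\ge x^2/2$ with conditional probability at least $1/2$, while $\nm{x_j},\nm{x_k}\le Ca$. The sets are independent, and therefore w.h.p.\ $m\ge c'x^2/a^2=c'(n_0^2/T)^{1/\alpha}$. This gives $m_*\prec m$.

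Next we show that, for some $\delta_1>0$, w.h.p.
\begin{equation}\label{eq:l1}
\nm b/\sqrt{m_*}\le T^{-\delta_1}n/\omega.
\end{equation}
We have $b_k\le n\bar s^2+b_k^E$, where $b_k^E=\sum_{j\ne k}|E_{jk}|$. The first term contributes $\prec\sqrt n\kappa$ to $\nm b$. After division by $\sqrt{m_*}\,n/\omega$ this is of order $\sqrt{\kappa/m_*}$, as required. For $b^E$ there are two cases.

If $\beta\le1/2$, then $(n^2/T)^{1/\alpha}\prec m_*$. Lemma \ref{lem:pareto} and Minkowski's inequality give
\[
\nm{b^E}\le\Big\{\sum_k(b_k^E)^p\Big\}^{1/p},\qquad\text{and so}\qquad\nm{b^E}\prec n^{1+1/\alpha}T^{-1/\alpha}.
\]
After division by $\sqrt{m_*}\,n/\omega$ this is $\prec T^{1/(2\alpha)-1/2}$.

If $\beta>1/2$, then $m_*=1$ eventually. Put $o_{jt}=|v_{jt}|\mathbb I(\nm{\zeta_j}\ge aT^{-\epsilon})$ and $O_{jk}=\sum_to_{jt}o_{kt}$. By Lemma \ref{lem:pareto}(ii), w.h.p.\ $|E_{jk}|\le2O_{jk}+T^{\epsilon-1}$ for all $j\ne k$. For $t\ne t'$,
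\[
\E o_{jt}\le CT^\epsilon/a,\qquad\E o_{jt}^2\le1/T,\qquad\E[o_{jt}o_{jt'}]\le CT^{2\epsilon}/a^2.
\]
Since $T/a^2=\omega^{-2}$ and $a\le T$, for distinct $j,j',k$ we get
\[
\E O_{jk}^2\le T^{-1}+CT^{4\epsilon}\omega^{-4},\qquad\E[O_{jk}O_{j'k}]\le CT^{4\epsilon}\omega^{-4}.
\]
Using also $1/T\le\omega^{-2}$, we obtain $\nm{b^E}\prec n/\sqrt T+\sqrt n\kappa$. After division by $n/\omega$ this is $\prec T^{1/\alpha-1}+\sqrt\kappa$. This proves \eqref{eq:l1}.

Proposition \ref{prop:fail} now gives $\delta_2>0$ such that w.h.p.\ every local minimizer has a unit vector $h$ and a set $\mathcal I$ of at most $2r$ indices with
\[
\sum_{j\notin\mathcal I}|h'g_j|\le T^{-3\delta_2}n/\omega.
\]
So at most $2r+nT^{-\delta_2}$ series have $|h'g_j|>T^{-2\delta_2}/\omega$. By Lemma \ref{lem:pareto}(i) and Markov's inequality, w.h.p.\ at most $nT^{-\delta_2}$ series have $\rho_j>\omega T^{\delta_2}$. For all remaining series, $|h'\wh\lambda_j|=\rho_j|h'g_j|\le T^{-\delta_2}$. Any positive $\delta<\min(\delta_2,\beta)$ gives the statement. \hfill$\Box$

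\subsection{Proof of Theorem \ref{th:dep}}

Let $\kappa$ and $\chi_i$ be as in Lemma \ref{lem:signal}. W.h.p.\ all $\chi_i=1$, so we may insert these indicators before taking expectations. Lemma \ref{lem:known}(iii), applied to the group sums of $\chi_iu_iu_i'$, gives $\nu=\Op(n/T+\log T)$. Hence $\kappa\to\infty$ and, with $L=M\log(nT)$, $L^2\nu/\kappa=\op(1)$. So Theorem \ref{th:det} and Proposition \ref{prop:row} apply, with limiting probability arbitrarily close to one if $A$ is large.

Put $\varepsilon_0=\omega/\sqrt n+\omega/\sqrt T$. By Lemma \ref{lem:signal} and the Cauchy--Schwarz inequality, $\nm{\E[\chi_ku_ks_k']}_F\le C/(\omega\sqrt T)$. Bounding the mean and the variance separately, for every non-random set $J$,
\begin{equation}\label{eq:US}
\E\Big\Vert\sum_{k\in J}\chi_ku_ks_k'\Big\Vert_F^2\le C\Big(\frac{n^2}{\omega^2T}+\frac n{\omega^2}\Big)\le C\kappa^2\varepsilon_0^2.
\end{equation}
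Split $(ES)_j$ into the contribution of the other groups, which are independent of $u_j$, and that of the at most $d-1$ other members of the group of $j$. Then
\[
\nm{ES}_F^2=\Op\{nT^{-1}\kappa^2\varepsilon_0^2+(d-1)\kappa\},\qquad\text{so}\qquad D=\Op(\sqrt{n/T}\,\varepsilon_{nT}).
\]
Since $ES=U'US-S$, we also have
\begin{equation}\label{eq:UW}
D\le C(\sqrt\nu\nm{US}_F+\sqrt\kappa)/\kappa,\qquad\nm{UW}_F\le\nm{US}_F+C\sqrt\nu D=\Op(\kappa\varepsilon_0).
\end{equation}

Let $N$ be the group of $i$, $J$ its complement, and $W^\circ$ as in Proposition \ref{prop:row}(b). Set $W^\circ=0$ if the estimator for the panel $J$ is not proper. The argument for \eqref{eq:UW} gives $\nm{U_JW^\circ}_F=\Op(\kappa\varepsilon_0)$. The matrix $U_JW^\circ W^{\circ\prime}U_J'$ does not depend on the rotation and is a function of the series in $J$. Conditioning on these series and using Lemma \ref{lem:signal},
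\[
\nm{E_{NJ}W^\circ}_F=\nm{U_N'U_JW^\circ}_F=\Op(\kappa\varepsilon_0/\sqrt T),\qquad\nm{E_{NJ}}_F^2=\Op(n/T).
\]
Finally, $\nm{S_N}_F=\Op(1/\omega)$ and $\nm{E_{NN}}\le d-1$. Proposition \ref{prop:row}(b) yields
\[
\nm{\Delta_i}=\Op\Big(\frac{\varepsilon_0}{\sqrt T}+\frac{(d-1)\omega}n+\frac{\varepsilon_{nT}}{\sqrt T}+\frac\omega{T\kappa}\Big)=\Op\Big(\frac{\varepsilon_{nT}}{\sqrt T}\Big),
\]
which is the claim. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:dist}}

In both settings we have shown that $\sqrt T\nm{\Delta_i}=\op(1)$. Hence $\wh\sigma_i^2/\rho_i^2=1+\nm{s_i}^2-\nm{g_i}^2=1+\op(1)$. The OLS statistic equals $\sqrt Tf'v_i/(1-\nm{f'v_i}^2)^{1/2}$, which is $\Op(1)$ by Assumption \ref{ass:dep}(b). This proves (a).

The characteristic function $\phi$ of $\xi_{it}$ satisfies $1-\phi(x)\sim c_0\Gamma(1-\alpha)\cos(\pi\alpha/2)|x|^\alpha$ as $x\to0$. That of $T^{1-1/\alpha}(\lambda_i^{\OLS}-\lambda_i)$ is $\prod_t\phi(T^{-1/\alpha}\theta'F_t)$, and the arguments tend to zero uniformly in $t$. Together with Theorem \ref{th:main}(a), this proves (b).

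In (c), $\max_t\nm{F_t}\le\log T$ w.h.p., so (a) applies after conditioning on $F$. Given $v_i$, the vector $f'v_i$ is distributed as $r$ coordinates of a uniform unit vector in $\mathbb R^T$. The claim follows. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:fac}}

We have $T^{-1/2}\wh FH=(fS'+U)W(G'W)^{-1}=f+(UW-f\Delta'W)(G'W)^{-1}$, and $G'W\ge c'\kappa I_r$. The error is thus at most $C(\nm{UW}_F/\kappa+D/\sqrt\kappa)$. By \eqref{eq:US} and \eqref{eq:UW} this is $\Op(\varepsilon_0)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:ex}}

We check the parts of Assumption \ref{ass:dep}, enlarging $M$ if needed. Part (a) is assumed. The norms $\nm{\zeta_i}$ and $\nm{\eta_i}$ are uniformly comparable. The coordinates of $\eta_i/\nm{\eta_i}$ are exchangeable with independent symmetric signs, so $\E(a'v_i)^2\le C\nm{B_i'a}^2/T$. This is part (b).

For part (c) with finite variances, the first condition is trivial, and $\P(\nm{e_i}\le C)\ge1/2$ by Markov's inequality. With tail index $\alpha$, we have $\P(\max_t|\eta_{it}|\le x)\le\exp(-c'Tx^{-\alpha})$ for $x\ge1$. Hence
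\[
\E\min(1,\nm{e_i}^{-2})\le C\int_0^1\exp(-c'T^{1-\alpha/2}y^{\alpha/2})\,\mathrm dy\le C\omega^{-2}.
\]
Truncating the $\eta_{it}$ at $xT^{1/\alpha}$ and using Markov's inequality gives
\begin{equation}\label{eq:tail}
\P(\nm{e_i}>x\omega)\le Cx^{-\alpha},\qquad x\ge1.
\end{equation}
In both cases, the second condition follows from the law of large numbers for $n^{-1}\sum_i\lambda_i\lambda_i'\mathbb I(\nm{e_i}\le C\omega)$.

For part (d), the bounded densities give $\P(\nm{e_i}<c')\le e^{-c'T}$, and $\log n=o(T)$. Conditioning on the moduli, as in \citet{E69}, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\P(\nm{f'v_i}>x)\le2r\exp\{-c'Tx^2/\max_t\nm{F_t}^2\}.
\end{equation}
Union bounds prove the first two conditions.

For the third, fix $i$ and $r$ other series. Let $\mathcal V$ be the span of their errors and of the columns of $F$. Condition on all series except $i$ and take a unit vector $a$ orthogonal to $B_i^{-1}\mathcal V$. The distance of $\zeta_i$ from $\mathcal V$ is at least $c'|a'\eta_i|$. One coordinate of $a$ has modulus at least $T^{-1/2}$, so $\P(|a'\eta_i|\le x)\le C\sqrt Tx$. Take $x=(nT)^{-r-2}$ and a union bound over at most $n^{r+1}$ choices. Since $\max_i\nm{\zeta_i}\le(nT)^C$ w.h.p., each $u_i$ is w.h.p.\ at distance at least $(nT)^{-C}$ from the span of any $r$ others. The smallest eigenvalue of the Gram matrix of $r+1$ vectors is at least the smallest such squared distance divided by $r+1$. \hfill$\Box$

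\section{Auxiliary propositions}

\begin{prop}\label{prop:local}
There are $c_1,C>0$, depending only on $r$ and $A$, such that the following holds under condition (i) of Theorem \ref{th:det} with $c\le c_1$. Put $\psi_i(G)=\Gamma_{ii}-\nm{g_i}^2$, let $W(G)$ have rows $w_i(G)=g_i/\psi_i(G)$, and let
\[
\mathcal G=\{G:\min_i\psi_i(G)\ge1/4,\ \nm{GG'-SS'}_F\le c_1\kappa\}.
\]
If $G,G^\circ\in\mathcal G$ and $G^\circ$ is rotated to be closest to $G$, then
\[
\nm{W(G)-W(G^\circ)}_F\le C\nm{G-G^\circ}_F,\qquad\kappa\nm{G-G^\circ}_F\le C\nm{\od(GG'-G^\circ G^{\circ\prime})W(G)}_F.
\]
\end{prop}

\begin{proof}
On $\mathcal G$ we have $1/4\le\psi_i\le1+A^2$ and $\nm{g_i}^2\le1+A^2$. This gives the first bound row by row. We also have $\kappa I_r/2\le G'G\le2A\kappa I_r$ and $\nm{g_i}^2\le2c_1\kappa$.

Put $B=GG'-G^\circ G^{\circ\prime}$, $W=W(G)$, and $\delta=\nm{G-G^\circ}_F$. By Lemma \ref{lem:known}(i), $\delta\le C\nm B_F/\sqrt\kappa$, and so $\delta^2\le Cc_1\nm B_F$. Let $\Psi$ have entries $\psi_i(G)$, and put $\wt B=\Psi^{-1/2}B\Psi^{-1/2}$ and $\wt G=\Psi^{-1/2}G$. Let $P$ be the projection on the range of $\wt G$. Then
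\[
\nm{(I_n-P)\wt B(I_n-P)}_F\le\nm{(I_n-P)\Psi^{-1/2}(G^\circ-G)}_F^2\le4\delta^2.
\]
Thus $\nm{\wt B}_F\le2\nm{\wt BP}_F+4\delta^2$, and for small $c_1$ we get $\nm B_F\le C\nm{\wt BP}_F$. Since $\Psi^{-1/2}BW=\wt B\wt G$, it follows that $\sqrt\kappa\nm B_F\le C\nm{BW}_F$. Finally,
$\nm{\dg(B)W}_F\le\nm B_F\max_i\nm{w_i}\le C\sqrt{c_1\kappa}\nm B_F$.
For small $c_1$ this term is absorbed, which proves the second bound.
\end{proof}

Part (b) of the next result uses the leave-one-out method; see, e.g., \citet{AFWZ20}.

\begin{prop}\label{prop:row}
Let the conditions of Theorem \ref{th:det} hold, with $c$ small enough given $r$, $A$, and $d$.
\begin{compactenum}[(a)]
\item For every $i$,
\[
\nm{\Delta_i}\le C\Big\{\frac{\nm{(ES)_i}}\kappa+\frac{\nm{E_i}D}\kappa+\frac{\bar s\nm{S'ES}}{\kappa^2}+\frac{\bar sD^2}\kappa+\frac{\bar s^3D}{\kappa^{3/2}}\Big\}.
\]
\item Let $N$ be a set of at most $d$ series and $J$ its complement. The QML estimator for the panel $J$ is proper. Let $G^\circ$ be its rescaled loadings and $W^\circ=W(G^\circ)$. Then
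\[
\nm{\Delta_N}_F\le C\Big\{\frac{\nm{E_{NJ}W^\circ}_F}\kappa+\nm{S_N}_F\Big(\frac{\nm{E_{NN}}}\kappa+\frac D{\sqrt\kappa}+\frac{\nm{E_{NJ}}_F^2}{\kappa^2}\Big)\Big\}.
\]
\end{compactenum}
\end{prop}

\begin{proof}
Recall that $\nm\Delta_F+\nm{W-S}_F\le CD$, $D\le Cc\sqrt\kappa$, and $\nm W\le C\sqrt\kappa$. Since $g_i'g_j-s_i's_j=g_j'\Delta_i+\Delta_j's_i$, row $i$ of \eqref{eq:eq} is
\[
\Big(\sum_{j\ne i}w_jg_j'\Big)\Delta_i=(EW)_i-W'\Delta s_i+w_i\Delta_i's_i.
\]
The matrix on the left is at least $c'\kappa I_r$. The last term is absorbed because $\nm{w_i}\nm{s_i}\le C\sqrt c\,\kappa$. Hence
\begin{equation}\label{eq:row}
\kappa\nm{\Delta_i}\le C\{\nm{(EW)_i}+\nm{s_i}\,\nm{W'\Delta}\}.
\end{equation}

For (a), note that $\nm{(EW)_i}\le\nm{(ES)_i}+C\nm{E_i}D$. The optimal rotation makes $Z=S'\Delta$ symmetric, and $W'\Delta=Z+O(D^2)$. Multiply \eqref{eq:eq} on the left by $W'$ and use
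\begin{align*}
W'(GG'-SS')W&=KZ+ZK+O(\kappa D^2),\\
\nm{W'\dg(GG'-SS')W}&\le C\sum_j(\nm{s_j}^3\nm{\Delta_j}+\nm{\Delta_j}^4)\le C(\bar s^2\sqrt\kappa D+\kappa D^2),\\
W'EW&=S'ES+O(\kappa D^2).
\end{align*}
Since $\nm{KZ+ZK}_F\ge2\kappa\nm Z_F$, we obtain $\nm{W'\Delta}\le C(\nm{S'ES}/\kappa+D^2+\bar s^2D/\sqrt\kappa)$. Inserting this in \eqref{eq:row} proves (a).

For (b), the panel $J$ satisfies the conditions of Theorem \ref{th:det} with $\kappa/2$ and $2A$. Both $G_J$ and $G^\circ$ belong to its set $\mathcal G$, and $\nm{\od(G^\circ G^{\circ\prime}-\Gamma_{JJ})}\le Cc\kappa$. Rotate $G^\circ$ to be closest to $G_J$, which does not change the stated bound. Subtract the likelihood equations of $G^\circ$ from rows $J$ of \eqref{eq:eq}:
\[
\od(G_JG_J'-G^\circ G^{\circ\prime})W_J=-(G_JG_N'-\Gamma_{JN})W_N-\od(G^\circ G^{\circ\prime}-\Gamma_{JJ})(W_J-W^\circ).
\]
Put $x=\nm{\Delta_N}_F$, $y=\nm{S_N}_F$, and $z=\nm{E_{NJ}}_F$. We have $G_JG_N'-\Gamma_{JN}=G_J\Delta_N'+\Delta_JS_N'-E_{JN}$ and $\nm{W_N}_F\le4(x+y)$. Proposition \ref{prop:local} gives
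\[
\nm{W_J-W^\circ}_F\le C(\sqrt\kappa x+yD+z)(x+y)/\kappa.
\]
Now $(EW)_N=E_{NJ}W^\circ+E_{NJ}(W_J-W^\circ)+E_{NN}W_N$ and $\nm{W'\Delta}\le C\sqrt\kappa D$. So \eqref{eq:row} gives
\[
x\le C\Big\{\frac{\nm{E_{NJ}W^\circ}_F}\kappa+\frac{z(\sqrt\kappa x+yD+z)(x+y)}{\kappa^2}+\frac{\nm{E_{NN}}(x+y)}\kappa+\frac{yD}{\sqrt\kappa}\Big\}.
\]
Here $x,y,D\le C\sqrt\kappa$ and $z,\nm{E_{NN}}\le Cc\kappa$. All terms containing $x$ are therefore absorbed on the left, and $zy^2D/\kappa^2\le CyD/\sqrt\kappa$. This proves (b).
\end{proof}

\begin{prop}\label{prop:fail}
Let $m=\max_{j\ne k}|\Gamma_{jk}|/\sqrt{\Gamma_{jj}\Gamma_{kk}}>0$, and let $b\in\mathbb R^n$ have entries $b_k=\sum_{j\ne k}|\Gamma_{jk}|$. For every local minimizer of $Q$ on $\Theta$ there are a unit vector $h$ and a set $\mathcal I$ of at most $2r$ indices such that $\sum_{j\notin\mathcal I}|h'g_j|\le3\nm b/\sqrt m$.
\end{prop}

\begin{proof}
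Suppose first that $\psi_k=0$ for some $k$. Then $\Sigma^{-1}Gg_k$ is the $k$th coordinate vector. Lemma \ref{lem:foc}(i) gives $g_j'g_k=\Gamma_{jk}$ for all $j$, and in particular $\nm{g_k}\ge1$. With $h=g_k/\nm{g_k}$ we get $\sum_{j\ne k}|h'g_j|\le b_k$. This suffices, as $m\le1$.

Suppose now that $\Psi>0$. Let $d_1$ be the largest eigenvalue of $G'\Psi^{-1}G$, $h$ a corresponding unit eigenvector, and $w=\Psi^{-1}Gh$. Since $\psi_j\le\Gamma_{jj}$, the largest eigenvalue of $\wt\Gamma$ is at least that of the correlation matrix of $\Gamma$, which is at least $1+m$. By Lemma \ref{lem:foc}(ii), $d_1\ge m$, and
\[
(d_1-\nm{g_j}^2/\psi_j)\,h'g_j=\sum_{k\ne j}\Gamma_{jk}w_k\qquad\text{for all }j.
\]
Since $\sum_j\nm{g_j}^2/\psi_j\le rd_1$, the set $\mathcal I=\{j:\nm{g_j}^2/\psi_j>d_1/2\}$ has at most $2r$ elements. Moreover $1/\psi_j\le\Gamma_{jj}/\psi_j=1+\nm{g_j}^2/\psi_j\le1+d_1$, so $\nm w^2\le d_1(1+d_1)$. Therefore
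\[
\sum_{j\notin\mathcal I}|h'g_j|\le\frac2{d_1}\sum_kb_k|w_k|\le2\nm b\sqrt{1+1/d_1}\le3\nm b/\sqrt m.\qedhere
\]
\end{proof}

\section{Auxiliary lemmata}

\begin{lem}\label{lem:known}
The following results are known.
\begin{compactenum}[(i)]
\item \citep[Lemma 5.4]{Tu16} If $G,G^\circ\in\mathbb R^{n\times r}$ and $G^{\circ\prime}G^\circ\ge xI_r$ with $x>0$, then $\min_{O'O=I_r}\nm{G-G^\circ O}_F\le2\nm{GG'-G^\circ G^{\circ\prime}}_F/\sqrt x$.
\item \citep{vBE65} For independent centered $Y_k$ and $1\le p\le2$, $\E|\sum_kY_k|^p\le2\sum_k\E|Y_k|^p$.
\item \citep[Theorem 5.1.1]{T15} For independent positive semidefinite $T\times T$ matrices with $\nm{Y_k}\le d$, $\E\nm{\sum_kY_k}\le2\nm{\sum_k\E Y_k}+d\log T$.
\end{compactenum}
\end{lem}

The next lemma collects the classical likelihood equations \citep{LM71,TB99}. We include a proof because we need them for local minimizers and on the boundary.

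\begin{lem}\label{lem:foc}
Let $(G,\Psi)$ be a local minimizer of $Q$ on $\Theta$.
\begin{compactenum}[(i)]
\item $(\Sigma-\Gamma)\Sigma^{-1}G=0$, and $\psi_i=\Gamma_{ii}-\nm{g_i}^2$ for all $i$.
\item If $\Psi>0$, then $\od(GG'-\Gamma)\Psi^{-1}G=0$. Put $\wt G=\Psi^{-1/2}G$ and $\wt\Gamma=\Psi^{-1/2}\Gamma\Psi^{-1/2}$, and let $d_1\ge\cdots\ge d_r$ be the eigenvalues of $\wt G'\wt G$. Then $\wt\Gamma=I_n+\wt G\wt G'$ on the range of $\wt G$, and the eigenvalues of $\wt\Gamma$ on the orthogonal complement are at most $1+d_r$.
\end{compactenum}
\end{lem}

\begin{proof}
Let $B=\Sigma^{-1}(\Sigma-\Gamma)\Sigma^{-1}$. The first-order conditions are $BG=0$ and $\psi_iB_{ii}=0$. As $\Psi=\Sigma-GG'$, the first gives $\Psi B\Psi=\Sigma B\Sigma=\Sigma-\Gamma$. By the second, this matrix has zero diagonal. This proves (i).

If $\Psi>0$, then $\Psi^{-1}G=\Sigma^{-1}G(I_r+G'\Psi^{-1}G)$. So $(\Sigma-\Gamma)\Psi^{-1}G=0$, which gives the two equalities in (ii). Rotate $\wt G$ so that its columns are $\sqrt{d_k}\,a_k$ with orthonormal $a_k$. For such matrices and fixed $\Psi$,
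\[
Q=\text{const}+\sum_k\Big\{\log(1+d_k)-\frac{d_k}{1+d_k}a_k'\wt\Gamma a_k\Big\}.
\]
Suppose that an eigenvector $a$ orthogonal to the range of $\wt G$ has eigenvalue above $1+d_r$. If $d_r>0$, tilting $a_r$ towards $a$ lowers $Q$. If $d_r=0$, replacing the last column by a small multiple of $a$ lowers $Q$. Both contradict local minimality.
\end{proof}

The following lemma combines the trace--rank inequality, familiar from \citet{A09}, with a rescaling of the largest diagonal entries.

\begin{lem}\label{lem:rank}
Let $B$ be symmetric of rank at most $k$, and let $x=\nm{\od(B)}_F$. There is a set $\mathcal I$ of at most $2k$ indices with $\sum_{i\notin\mathcal I}|B_{ii}|\le\sqrt{2k}\,x$. Moreover, $\nm{\od(B)}_*\le6kx$.
\end{lem}

\begin{proof}
If at most $2k$ diagonal entries are nonzero, let $\mathcal I$ index them. Otherwise let $\mathcal I$ index the $2k$ largest values of $|B_{ii}|$, and let $\tau>0$ be the smallest of these. Multiply row and column $i$ of $B$ by $\min\{1,(\tau/|B_{ii}|)^{1/2}\}$ and call the result $\wt B$. Then $t=\sum_i|\wt B_{ii}|\ge2k\tau$, and
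\[
t^2\le\nm{\wt B}_*^2\le k\nm{\wt B}_F^2\le k(\tau t+x^2)\le t^2/2+kx^2.
\]
So $t\le\sqrt{2k}\,x$, which gives the first claim.

Setting the diagonal entries of $B$ in $\mathcal I$ to zero gives a matrix of rank at most $3k$ and Frobenius norm at most $(1+\sqrt{2k})x$. It differs from $\od(B)$ by a diagonal matrix of nuclear norm at most $\sqrt{2k}\,x$. Hence $\nm{\od(B)}_*\le\{\sqrt{3k}(1+\sqrt{2k})+\sqrt{2k}\}x\le6kx$.
\end{proof}

\begin{lem}\label{lem:signal}
Let Assumptions \ref{ass:common} and \ref{ass:dep} hold with $\omega^2=o(T)$. Put $\kappa=n/(2M\omega^2)$ and $\chi_i=\mathbb I(\nm{e_i}\ge1/M,\ \nm{f'v_i}\le1/2)$. Then
\[
\E[\chi_i\nm{s_i}^2]\le C\omega^{-2},\qquad\nm{\E[\chi_iu_iu_i']}\le C/T,\qquad\nm{S'S}=\Op(\kappa),
\]
and w.h.p.\ $\bar s\le C$ and $S'S\ge\kappa I_r$.
\end{lem}

\begin{proof}
With $t_i=\nm{e_i}/\rho_i$ we have $s_i=t_i(\lambda_i/\nm{e_i}+f'v_i)$ and $u_i=t_i(I_T-ff')v_i$. If $\chi_i=1$, then $1\le t_i\le2/\sqrt3$. All upper bounds now follow from Assumption \ref{ass:dep} and Markov's inequality. The lower bound follows from Assumption \ref{ass:dep}(c), because $\sum_i\nm{f'v_i}^2=\Op(n/T)=\op(\kappa)$.
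\end{proof}

\begin{lem}\label{lem:pareto}
Under Assumptions \ref{ass:common} and \ref{ass:pareto}:
\begin{compactenum}[(i)]
\item Assumption \ref{ass:dep} holds with $d=1$, $\rho_j\le\nm{e_j}$, and $\P(\nm{e_j}>x\omega)\le Cx^{-\alpha}$ for $x\ge1$;
\item $\max_j\nm{f'v_j}\prec T^{-1/2}$, $\max_j\rho_j^{-1}\prec\omega^{-1}$, and $\bar s\prec\omega^{-1}$;
\item for $j\ne k$ and $1<p<\alpha$, $\E|z_j'z_k|^p\le CT^{1-p}$, with $C$ depending on $p$.
\end{compactenum}
\end{lem}

\begin{proof}
Part (i) follows from Proposition \ref{prop:ex} and \eqref{eq:tail}. In (ii), the first bound follows from \eqref{eq:hoef}. The second then follows from $\P(\max_t|\xi_{jt}|\le T^{1/\alpha-\epsilon})\le\exp(-c'T^{\alpha\epsilon})$, valid for small $\epsilon>0$. The third follows from the first two and $\omega\le\sqrt T$.

For (iii), write $z_j'z_k=e_j'e_k-(f'e_j)'(f'e_k)$. Lemma \ref{lem:known}(ii) gives $\E|e_j'e_k|^p\le CT^{1-p}$ and $\E\nm{f'e_j}^p\le CT^{-p}\sum_t\nm{F_t}^p\le CT^{1-p}$. Independence of $e_j$ and $e_k$ completes the proof.
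\end{proof}

\end{document}
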